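# A Sharp Threshold for the Permutation Quasi $F_{\max}$ Test of Equal Gaussian Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasi $F_{\max}$ test for the equality of several covariance functions is calibrated by permuting residual curves. These curves are not exchangeable, because the group means have been estimated. In this paper, we ask how complex the curves can be before this matters. For a fixed number of Gaussian samples of comparable sizes, we show that the size error is at most a constant times $(w^2/n)^{1/8}$, apart from a Monte Carlo term. Here $n$ is the total sample size and $w$ is the expected supremum of the absolute standardized process. The correlation structure is otherwise arbitrary. On a grid of $J$ points, the test is therefore asymptotically exact whenever $\log J=o(n)$. This condition is sharp. For two Gaussian samples of equal size with independent coordinates, the test is asymptotically liberal at every level if $\log J/n$ tends to a sufficiently small positive constant.

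## 1 Introduction

Functional data are often recorded on many more time points than there are subjects, and the recorded values may be only weakly correlated. A test that maximizes over all pairs of time points then makes a very large number of comparisons, and its critical value must be chosen with care.

For comparing $k$ covariance functions, Guo and Zhang (2016) applied the one-way ANOVA formula to products of residuals at each pair of time points; see also Guo, Zhou and Zhang (2019). The integral of this pointwise statistic is their quasi GPF statistic, and its supremum is their quasi $F_{\max}$ statistic. Both are calibrated by permuting residual curves, a device also used by Cabassi et al. (2017). Their justification of the calibration is asymptotic and keeps the covariance function fixed. Their Gaussian simulations suggest that more is true for the supremum. At the 5% level, the permutation quasi GPF test has size up to 7.73% for weakly correlated curves, while the size of the quasi $F_{\max}$ test stays between 4.88% and 5.95%.

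If the group means were known, permuting the centered curves would give a test of guaranteed level, however complex the curves were. It is natural to ask when the estimation of the means begins to destroy this property.

The closest results concern two covariance matrices of growing dimension $J$ with sub-Gaussian coordinates. Cai, Liu and Xia (2013) obtained an extreme value limit for the largest studentized difference under weak dependence and $\log J=o(n^{1/5})$. Chang et al. (2017) allowed arbitrary dependence and justified a multiplier bootstrap for $\log J=o(n^{1/7})$. The general bounds of Chernozhukov et al. (2022) for maxima of sums require $\log^5(Jn)=o(n)$. These results cover non-Gaussian data, and they rest on approximating the distribution of the statistic.

This paper shows that, for Gaussian samples of comparable sizes, residual permutation works in the whole range $\log J=o(n)$, under arbitrary dependence. The same holds for the statistic of Cai, Liu and Xia (2013). Moreover, $\log J$ can be replaced by a squared Gaussian width, so that continuously observed curves are covered. We also prove that the quasi $F_{\max}$ test can fail as soon as $\log J$ is a small multiple of $n$. To our knowledge, neither result has appeared before.

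Our proof of validity does not approximate the distribution of the statistic. We show that the statistics with known and with estimated means are each nearly the conditional expectation of the other. We then use a quantitative form of the classical fact that $\mathrm E(U|V)=V$ and $\mathrm E(V|U)=U$ imply $U=V$ (Williams 1991, Exercise 9.2). We also need an anti-concentration bound for a difference of two maxima of studentized quadratic forms. Such bounds were given for one Gaussian maximum by Chernozhukov, Chetverikov and Kato (2015), and for a difference of two by Belloni, Fang and Shen (2024). Ours uses an exchangeable pair in the manner of C. Stein (1986). The proof of failure uses the classical device of computing a conditional law from a local limit theorem; see, for example, Holst (1981).

Section 2 states the main results and Section 3 gives some examples. All proofs are in the Appendix.

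## 2 Main Results

Consider $k$ independent functional samples
$$y_{ij}(t)=\mu_i(t)+v_{ij}(t),\qquad t\in\mathcal T,\quad j=1,\dots,n_i,\quad i=1,\dots,k,$$
with unknown mean functions $\mu_i$ and covariance functions $\gamma_i$. The set $\mathcal T$ is a finite grid or a compact interval. The null hypothesis is
$$H_0:\ \gamma_1=\cdots=\gamma_k=\gamma. \tag{2.1}$$
Both $\mathcal T$ and $\gamma$ may change with $n=n_1+\cdots+n_k$.

Number the subjects $1,\dots,n$ and let $G_1,\dots,G_k$ be the groups. Let $\mathbf v(t)\in\mathbb R^n$ collect the values $v_{ij}(t)$, and let $\hat{\mathbf v}(t)$ collect the residuals $y_{ij}(t)-\bar y_i(t)$. For $u\in\mathbb R^n$, put $\hat\gamma_i(u)=\sum_{j\in G_i}u_j/(n_i-1)$ and $\hat\gamma(u)=\sum_ju_j/(n-k)$, and define
$$F(u)=\frac{\sum_i(n_i-1)[\hat\gamma_i(u)-\hat\gamma(u)]^2/(k-1)}{\sum_i\sum_{j\in G_i}[u_j-\hat\gamma_i(u)]^2/(n-k)},\qquad F(0)=0. \tag{2.2}$$
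Write $\circ$ for the coordinatewise product. A permutation $\sigma$ acts on vectors by moving coordinate $j$ to position $\sigma(j)$. The quasi $F_{\max}$ statistic and its permuted version are
$$F_{\max}=\sup_{s,t\in\mathcal T}F\big(\hat{\mathbf v}(s)\circ\hat{\mathbf v}(t)\big),\qquad F^\sigma_{\max}=\sup_{s,t\in\mathcal T}F\big(\sigma[\hat{\mathbf v}(s)\circ\hat{\mathbf v}(t)]\big).$$
As in Guo and Zhang (2016), the residuals are not centered again after permutation. With independent uniform permutations $\sigma_1,\dots,\sigma_N$, the $p$-value is
$$p_N=\frac{1+\#\{b:F_{\max}^{\sigma_b}\ge F_{\max}\}}{N+1}.$$
We write $p_\infty$ for its limit, the proportion of all $\sigma$ with $F^\sigma_{\max}\ge F_{\max}$. Replacing $\hat{\mathbf v}$ by $\mathbf v$ gives the known-mean quantities $F^\circ_{\max}$, $F^{\circ\sigma}_{\max}$ and $p_N^\circ$.

We use the following assumptions.

**Assumption A**

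1. The $v_{ij}$ are centered Gaussian processes, with continuous paths if $\mathcal T$ is an interval.
2. The number $k\ge2$ is fixed, and $n_i\ge\max(2,\tau n)$ for all $i$ and a fixed $\tau>0$.
3. $\gamma(t,t)>0$ for all $t\in\mathcal T$.

The complexity of the curves is measured by the Gaussian width
$$w=\mathrm E\sup_{t\in\mathcal T}\frac{|v_{11}(t)|}{\sqrt{\gamma(t,t)}}. \tag{2.3}$$
Like the test itself, $w$ is unchanged by a pointwise rescaling of the curves. Our first theorem compares the two permutation tests on the same data and the same permutations.

**Theorem 1.** *Under Assumptions A1–A3 and the null hypothesis (2.1), there is a constant $C$, depending only on $k$ and $\tau$, with the following property. For a uniform permutation $\sigma$ independent of the data, with probability at least $1-C(w^2/n)^{1/4}$, the differences*
$$F_{\max}-F_{\max}^\sigma\qquad\text{and}\qquad F^\circ_{\max}-F^{\circ\sigma}_{\max}$$
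*are nonzero and have the same sign. In particular, $\mathrm E|p_N-p_N^\circ|\le C(w^2/n)^{1/4}$ for all $1\le N\le\infty$.*

Thus, when $w^2=o(n)$, the test asymptotically reproduces the $p$-value that would be obtained with known means. This gives a bound on its size.

**Theorem 2.** *Under Assumptions A1–A3 and the null hypothesis (2.1), for all $1\le N\le\infty$,*
$$\sup_{0<\alpha<1}|\Pr(p_N\le\alpha)-\alpha|\le C\Big(\frac{w^2}{n}\Big)^{1/8}+\frac1{N+1},$$
*where $C$ depends only on $k$ and $\tau$.*

On a finite grid with $k=2$, Theorems 1 and 2 also hold when (2.2) is replaced by the statistic of Cai, Liu and Xia (2013), namely
$$\frac{(\bar u_1-\bar u_2)^2}{\sum_{i=1}^2n_i^{-2}\sum_{j\in G_i}(u_j-\bar u_i)^2}, \tag{2.4}$$
where $\bar u_i$ is the average of $u$ over $G_i$.

We do not claim that the exponent $1/8$ is optimal. The next theorem shows that the condition $w^2=o(n)$ is.

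**Theorem 3.** *There are absolute constants $\delta_0,\kappa>0$ with the following property. Let $k=2$ and $n_1=n_2$. Let $\mathcal T$ have $J$ points, and let all $v_{ij}(t)$ be independent $N(0,1)$ variables. If $n\to\infty$ and $\log J/n\to\delta\in(0,\delta_0]$, then for every $\alpha\in(0,1)$,*
$$\liminf\Pr(p_\infty\le\alpha)\ge1-(1-\alpha)^{1+\kappa\delta}>\alpha .$$
*The same holds for $p_N$ when $N\to\infty$.*

The proof identifies the reason for the failure. Centering conditions the two group means to be zero. At a pair of time points, this reweights the known-mean distribution by a factor close to $(\det\Sigma_1\det\Sigma_2)^{-1/2}$, where $\Sigma_1$ and $\Sigma_2$ are certain $2\times2$ covariance matrices of the two groups. For a given pooled matrix, the factor is larger when $\Sigma_1$ and $\Sigma_2$ differ. Centering therefore favors the configurations in which the observed statistic is large, and it gives no such advantage to a permuted statistic.

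Combining the last two theorems gives the exact threshold.

**Corollary 1.** *Let $k=2$, $n_1=n_2$, $\alpha\in(0,1)$ and $b_n\ge1$. Then $\Pr(p_\infty\le\alpha)\to\alpha$ uniformly over all null models satisfying A1, A3 and $w^2\le b_n$ if and only if $b_n=o(n)$.*

## 3 Examples

In these examples, Assumptions A1–A3 and $H_0$ hold and $N\to\infty$.

**Grids.** On a grid of $J$ points, $w^2\le2\log(2J)$ for every covariance function. Hence the test is asymptotically exact whenever $\log J=o(n)$.

**Basis expansions.** Suppose that $v_{ij}$ is a combination of $q$ functions with independent Gaussian coefficients. The Cauchy–Schwarz inequality gives $w^2\le q$. Thus $q=o(n)$ suffices, whatever the grid and the variances of the coefficients. Guo and Zhang (2016) simulate such a model and weaken the correlation by changing these variances. Our bound is uniform under that change, which agrees qualitatively with the stable sizes they report.

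**Short correlation length.** Let $\mathcal T=[0,1]$ and $\gamma(t,t)=1$. Suppose that $\mathrm E[v_{11}(s)-v_{11}(t)]^2\le(|s-t|/h)^{2\nu}$ for a fixed $\nu\in(0,1]$. Dudley's entropy bound gives $w^2\le C_\nu\log(2+1/h)$. The correlation length $h$ may therefore be as small as $e^{-o(n)}$.

## Appendix

We use Gaussian concentration, symmetrization, and the inequalities of Sudakov–Fernique and Hoeffding in their standard forms; see Vershynin (2018). The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the vector of ones.

### A.1 Preliminaries

In Sections A.1 and A.2, the positive constants $c,C$ depend only on $k$ and $\tau$ and may change from line to line. We may assume that $w\le c_0\sqrt n$ for a small constant $c_0\le1$, since otherwise Theorems 1 and 2 hold with a large $C$. As $w\ge\sqrt{2/\pi}$, this also makes $n$ large. Until the last step of the proof of Theorem 1, $\mathcal T$ is finite.

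By scale invariance, assume $\gamma(t,t)=1$. Write $X_t=\mathbf v(t)=Z\theta_t$, where $Z$ is a standard Gaussian matrix with rows $Z_j$ and the $\theta_t$ are unit vectors. Let $P$ be the projection that averages within groups. Then $R_t=(I-P)X_t$ is the residual vector.

Define linear maps by $(Au)_i=\sqrt{n_i-1}\,[\hat\gamma_i(u)-\hat\gamma(u)]$ and $(Bu)_j=u_j-\hat\gamma_i(u)$ for $j\in G_i$. Then $F$ is a constant multiple of $\Phi^2$, where
$$\Phi(u)=\sqrt n\,\|Au\|/\|Bu\|.$$
On a finite grid, we use only the following properties.

- **(P1)** $A\neq0$ has at most $k$ rows. Each row is constant on each group, with entries at most $Cn^{-1/2}$ in modulus. Also $\|A\mathbf 1\|\le Cn^{-1/2}$, and $\|A^Te\|\ge c$ for each unit vector $e$ in the range of $A$.
- **(P2)** $c\|(I-P)u\|\le\|Bu\|\le C\|u\|$.

To check (P1), note that a vector $e$ in the range of $A$ satisfies $\sum_ie_i\sqrt{n_i-1}=0$, and that $(A^Te)_j=e_i/\sqrt{n_i-1}$ on $G_i$. For (P2), note that $B$ is the identity on the range of $I-P$ and multiplies the indicator of $G_i$ by $-1/(n_i-1)$. The statistic (2.4) equals $\Phi^2$ with $Au=\sqrt n(\bar u_1-\bar u_2)$ and $(Bu)_j=(n/n_i)(u_j-\bar u_i)$, and these maps also satisfy (P1) and (P2).

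Let $\Theta$ be the convex hull of the vectors $\pm\theta_t$, and put
$$L=\max\{1,\max_t\|X_t\|/\sqrt n\},\qquad K=\max_{s,t}\|A(X_s\circ X_t)\|.$$

**Lemma 1.**

*(a) We have $\mathrm EL^8\le C$ and $\mathrm EK^2\le Cw^2$. For $0\le y\le\sqrt n$, with probability at least $1-Ce^{-y^2}$, we have $L\le C$ and $K\le C(w+y)$.*

*(b) For a fixed set $H$ of rows and $y\ge0$, with probability at least $1-e^{-y^2}$,*
$$\sum_{j\in H}|\langle Z_j,\vartheta\rangle|\ge|H|\sqrt{2/\pi}\,\|\vartheta\|-C\sqrt n(w+y)\quad\text{for all }\vartheta\in\Theta.$$

*(c) There is a constant $c_1>0$ such that, for each fixed $\sigma$, with probability at least $1-Ce^{-cn}$, we have $\|B\sigma u\|^2\ge c_1n$ for all $u$ of the form $X_s\circ X_t$ or $R_s\circ R_t$.*

*Proof.* (a) We use the matrix deviation inequality of Liaw et al. (2017). For a standard Gaussian matrix $Y$ with $m$ rows and a set $\mathcal S$ in the ball of radius 2, it states that, with probability at least $1-2e^{-y^2}$,
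$$\sup_{\vartheta\in\mathcal S}\big|\|Y\vartheta\|-\sqrt m\|\vartheta\|\big|\le C\Big(\mathrm E\sup_{\vartheta\in\mathcal S}|\langle Y_1,\vartheta\rangle|+y\Big).$$
Apply this in each group with $\mathcal S=\{\theta_s\pm\theta_t\}$, and let $W$ be the largest of the $k$ suprema. Polarization gives
$$\Big|\sum_{j\in G_i}X_{sj}X_{tj}-n_i\gamma(s,t)\Big|\le C(\sqrt nW+W^2).$$
Hence $L\le C(1+W/\sqrt n)$ and, by (P1), $K\le C(1+W+W^2/\sqrt n)$. The claims follow because $w\le\sqrt n$.

(b) Let $\phi$ be a fixed Lipschitz function on $\mathbb R^q$, with $q\le4$ and $\phi(0)=0$. Let $Y_1,\dots,Y_m$, $m\le n$, be independent standard Gaussian vectors. Let $\vartheta_1,\dots,\vartheta_q$ range over a set of radius at most 1 and Gaussian width at most $Cw$. Put $\phi_j=\phi(\langle Y_j,\vartheta_1\rangle,\dots,\langle Y_j,\vartheta_q\rangle)$. Then, with probability at least $1-e^{-y^2}$,
$$\sup_{\vartheta_1,\dots,\vartheta_q}\Big|\sum_j(\phi_j-\mathrm E\phi_j)\Big|\le C\sqrt n(w+y). \tag{A.1}$$
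Indeed, symmetrize with Gaussian multipliers, and compare the resulting process with $\sum_{j,r}g_{jr}\langle Y_j,\vartheta_r\rangle$ by the Sudakov–Fernique inequality. This bounds the mean of the supremum by $C\sqrt n\,w$. The supremum is $C\sqrt n$-Lipschitz in the $Y_j$, so (A.1) follows from Gaussian concentration. Taking $\phi(x)=|x|$ gives (b).

(c) Form at least $n/3$ disjoint pairs $(j,l)$ of rows such that $\sigma(j)$ and $\sigma(l)$ lie in the same group. Apply (A.1) to the vectors $(Z_j,Z_l)$, with
$$\phi(x)=|x_1x_2-x_3x_4|(1-\|x\|)_+\quad\text{evaluated at }(X_{sj},X_{tj},X_{sl},X_{tl}).$$
The mean of $\phi$ is a positive continuous function of $\gamma(s,t)\in[-1,1]$, so it is bounded below. Replacing $X$ by $R$ changes the sum over pairs by at most $C\sqrt n\max_t\|PX_t\|$. Moreover, $\max_t\|PX_t\|\le C(w+y)$ with probability at least $1-Ce^{-y^2}$, because each normalized group sum is a copy of $v_{11}$. Take $y$ to be a small multiple of $\sqrt n$, and take $c_0$ small. Then $\sum_{(j,l)}|u_j-u_l|\ge cn$ for all the stated $u$. Finally,
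$$\|(I-P)\sigma u\|^2\ge\tfrac12\sum_{(j,l)}(u_j-u_l)^2\ge cn,$$
and (P2) applies. ∎

Fix a smooth positive function $\chi$ on $[0,\infty)$ with $\chi(z)=z^{-1/2}$ for $z\ge c_1$. Define
$$\beta(u)=\chi(\|Bu\|^2/n),\qquad\Psi(u)=\|Au\|\beta(u),\qquad M(X)=\max_{s,t}\Psi(X_s\circ X_t).$$
Then $\Psi(u)=\Phi(u)$ whenever $\|Bu\|^2\ge c_1n$. Differentiation gives
$$\beta\le C,\qquad\|\nabla\beta(u)\|\le\frac{C}{\sqrt n+\|Bu\|},\qquad\|\nabla^2\beta\|_{\rm op}\le\frac Cn. \tag{A.2}$$

**Lemma 2.** *Let $u$ be fixed, with $\|u\|_1\le\ell^2n$ and $\ell\ge1$. Let $h$ be a square integrable random vector with mean $\bar h$. Then*
$$\mathrm E\Psi(u+h)\ge\Psi(u)-C\left\{\|A\bar h\|+\frac{\ell^2\|Au\|\|\bar h\|}{\sqrt n+\|u\|}+\frac{\|Au\|\,\mathrm E\|h\|^2}{n}+\Big(\frac{\mathrm E\|Ah\|^2\,\mathrm E\|h\|^2}{n}\Big)^{1/2}\right\}.$$

*Proof.* Choose a unit vector $e$ with $\langle e,Au\rangle=\|Au\|$. By (A.2),
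$$\begin{aligned}\Psi(u+h)&\ge(\|Au\|+\langle e,Ah\rangle)\,\beta(u+h)\\&\ge\Psi(u)+\beta(u)\langle e,Ah\rangle+\|Au\|\langle\nabla\beta(u),h\rangle-\frac{C\|Au\|\|h\|^2}{n}-\frac{C\|Ah\|\|h\|}{\sqrt n}.\end{aligned}$$
Take expectations. For the gradient term, use $\|u\|\le C\|Bu\|+\|Pu\|$ and $\|Pu\|\le C\|u\|_1/\sqrt n$, which give $\sqrt n+\|u\|\le C\ell^2(\sqrt n+\|Bu\|)$. ∎

We shall also use the elementary fact that
$$\mathrm E|Y|\le\mathrm EY+2\mathrm EY_0\qquad\text{if }Y\ge-Y_0\text{ and }Y_0\ge0. \tag{A.3}$$

### A.2 Proofs of Theorems 1 and 2

Let $\mathcal F$ be the sigma-field generated by the residuals $R_t$, and let $\mathcal F^\circ$ be the one generated by the products $X_s\circ X_t$. Then $M(\sigma R)$ is $\mathcal F$-measurable, while $M(\sigma X)$ and $L$ are $\mathcal F^\circ$-measurable.

**Lemma 3.** *For every fixed $\sigma$, including the identity,*
$$\mathrm E\big|\mathrm E[M(\sigma X)|\mathcal F]-M(\sigma R)\big|+\mathrm E\big|\mathrm E[M(\sigma R)|\mathcal F^\circ]-M(\sigma X)\big|\le Cn^{-1/2}.$$

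*Proof.* We first restore the means. Condition on $\mathcal F$ and choose a pair $(s,t)$ attaining $M(\sigma R)$. Put $u=R_s\circ R_t$ and
$$h=X_s\circ X_t-u=PX_s\circ R_t+R_s\circ PX_t+PX_s\circ PX_t.$$
Let $\ell=\max\{1,\max_t\|R_t\|/\sqrt n\}\le L$. By Gaussianity, $PX$ is independent of $\mathcal F$. Thus, conditionally,
$$\bar h_j=\gamma(s,t)/n_i\ \ (j\in G_i),\qquad\|\bar h\|\le Cn^{-1/2},\qquad\mathrm E\|h\|^2\le C\ell^2.$$
Also $\|u\|_1\le\ell^2n$, $\|A\sigma u\|\le C\ell^2\sqrt n$ and $\|A\|_{\rm op}\le C$. Lemma 2, applied to $\sigma u$ and $\sigma h$, gives
$$\mathrm E[M(\sigma X)|\mathcal F]\ge M(\sigma R)-C\ell^4n^{-1/2}. \tag{A.4}$$

For the other direction, let $\epsilon\in\{-1,1\}^n$ be an independent vector of fair signs. The array $(\epsilon\circ X_t)_t$ has the same law and the same products as $X$. Condition on $X$ and choose $(s,t)$ attaining $M(\sigma X)$. Put $u=X_s\circ X_t$, $x=\epsilon\circ X_s$, $y=\epsilon\circ X_t$ and
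$$h=(I-P)x\circ(I-P)y-u=-Px\circ y-x\circ Py+Px\circ Py.$$
Averaging over the signs gives, for $j\in G_i$,
$$\bar h_j=-\frac{2u_j}{n_i}+\frac1{n_i^2}\sum_{l\in G_i}u_l.$$
Hence $\|\bar h\|\le C\|u\|/n$ and $\|A\sigma\bar h\|\le Cn^{-1/2}\|\bar h\|_1\le CL^2n^{-1/2}$. Since $\mathrm E\|Px\|_\infty^2+\mathrm E\|Py\|_\infty^2\le CL^2/n$, we also have $\mathrm E\|h\|^2\le CL^4$. Apply Lemma 2 with $\ell=L$, and then condition on $\mathcal F^\circ$, to obtain
$$\mathrm E[M(\sigma R)|\mathcal F^\circ]\ge M(\sigma X)-CL^6n^{-1/2}. \tag{A.5}$$

The expectations of (A.4) and (A.5) show that $|\mathrm EM(\sigma X)-\mathrm EM(\sigma R)|\le Cn^{-1/2}$. Now apply (A.3) to each of the two inequalities. ∎

Call $\sigma$ *regular* if each of the sets $H_i=\{j\in G_i:\sigma(j)\in G_1\}$ has at least $\tau^2n/2$ elements. By Chebyshev's inequality, a uniform permutation is regular with probability at least $1-C/n$.

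**Lemma 4.** *Let $\sigma$ be regular and $V=M(X)-M(\sigma X)$. For every $\eta>0$,*
$$\Pr(|V|<\eta)\le Cw\eta+Cn^{-1/2}.$$

*Proof.* We regard $M(X)$ and $V$ as functions of $Z$. They are locally Lipschitz, and so are differentiable almost everywhere. Norms of gradients are Frobenius norms.

*Step 1: an upper bound on the gradient near $V=0$.* Let $Z''$ be an independent copy of $Z$, and put $Z'=\sqrt{1-\lambda^2}Z+\lambda Z''$ with $0<\lambda\le1/n$. Use primes for the corresponding quantities. Condition on $Z$, choose $(s,t)$ attaining $M(X)$, and put $u=X_s\circ X_t$. Then
$$h=X'_s\circ X'_t-u=\lambda\sqrt{1-\lambda^2}\,(X_s\circ X_t''+X_s''\circ X_t)+\lambda^2(X_s''\circ X_t''-u).$$
Using $\|u\|\le L^2n$ and (P1), we find
$$\bar h=\lambda^2[\gamma(s,t)\mathbf 1-u],\qquad\mathrm E\|h\|^2\le C\lambda^2L^4n,\qquad\mathrm E\|Ah\|^2\le C\lambda^2L^4.$$
Lemma 2 gives $\mathrm E[M(X')|Z]\ge M(X)-C\lambda^2L^4(1+K)$. Since $M(X')$ and $M(X)$ have the same mean, (A.3) and Lemma 1(a) yield
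$$\mathrm E\big|\mathrm E[M(X')|Z]-M(X)\big|\le C\lambda^2w.$$
By symmetry the same bound holds for $M(\sigma X)$, and hence for $V$.

Let $\psi(x)=\max\{-\eta,\min(x,\eta)\}$. The pair $(Z,Z')$ is exchangeable, so
$$\mathrm E\{(V'-V)[\psi(V')-\psi(V)]\}=2\mathrm E\{\psi(V)(V-V')\}\le C\lambda^2w\eta.$$
The integrand on the left is nonnegative, and $(V'-V)/\lambda\to\langle\nabla V,Z''\rangle$ almost surely as $\lambda\to0$. Fatou's lemma gives
$$\mathrm E\big[\|\nabla V\|^2\,1\{|V|<\eta\}\big]\le Cw\eta. \tag{A.6}$$

*Step 2: the denominator at a maximizer.* We claim that, with probability at least $1-Cn^{-1/2}$,
$$\beta(X_s\circ X_t)\ge c\quad\text{for every }(s,t)\text{ attaining }M(X). \tag{A.7}$$

Suppose first that $w\le n^{1/4}$. Chevet's inequality gives $\mathrm E\max_t\|X_t\|_4\le w+\mathrm E\|g\|_4\le Cn^{1/4}$, where $g\sim N(0,I_n)$. This maximum is 1-Lipschitz in $Z$. Hence, with probability at least $1-e^{-\sqrt n}$, all products satisfy $\|X_s\circ X_t\|\le C\sqrt n$, which implies (A.7).

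Suppose now that $w>n^{1/4}$. By Lemma 1(a), $K\le Cw$ with probability at least $1-Ce^{-w^2}$. At a maximizer $\beta\ge M(X)/K$, so it suffices to show that $M(X)\ge cw$.

Fix $t_0\in\mathcal T$ and a unit vector $e$ in the range of $A$. Put $a=A^Te$ and $x=X_{t_0}$. By Chebyshev's inequality, for a suitable constant $c_2$ and outside an event of probability $Cn^{-1/2}$,
$$\|x\circ x\|^2\le4n,\qquad\|a\circ x\|\ge c_2,\qquad|\langle a,x\circ x\rangle|\le c_2w/4.$$
Write $X_t=\gamma(t,t_0)x+X_t^\perp$, where $X^\perp$ is independent of $x$ and has i.i.d. rows. Put $b=a\circ x/\|a\circ x\|$ and $\zeta_t=\langle b,X_t^\perp\rangle$. Given $x$, the process $\zeta$ is Gaussian with variances at most 1, and $\mathrm E\max_t|\zeta_t|$ is within 1 of $w$. Thus its maximizer $s$ satisfies $w/2\le|\zeta_s|\le2w$ with probability at least $1-Ce^{-cw^2}$. For $u=X_s\circ x$, it follows that $\|Au\|\ge|\langle a,u\rangle|\ge c_2w/4$.

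Next write $X_s=\gamma(s,t_0)x+\zeta_sb+\xi$, where $\xi=(I-bb^T)X_s^\perp$. Given $x$ and $\zeta$, the vector $\xi$ is centered Gaussian with covariance at most $I$. We have $\|x\|^2\le2n$ and $\|x\|_\infty\le(4n)^{1/4}$. Gaussian concentration therefore gives $\|x\circ\xi\|\le C\sqrt n$ with probability at least $1-e^{-\sqrt n}$. Also $\|x\circ b\|\le Cn^{-1/2}\|x\circ x\|\le C$. Hence $\|u\|\le C\sqrt n$, so $\beta(u)\ge c$ and $M(X)\ge cw$. This proves (A.7).

*Step 3: a lower bound on the gradient.* Consider a point where $M(X)$ and $M(\sigma X)$ are differentiable. Choose $(s,t)$ attaining $M(X)$, and put $u=X_s\circ X_t$. Choose a unit vector $e$ in the range of $A$ with $\langle e,Au\rangle=\|Au\|$, and put $a=A^Te$. The smooth function $\langle a,X_s\circ X_t\rangle\beta(X_s\circ X_t)$ touches $M(X)$ from below at this point. Therefore
$$\nabla_{Z_j}M(X)=\big[\beta(u)a_j+\|Au\|\,\partial_j\beta(u)\big]\Gamma Z_j,\qquad\Gamma=\theta_s\theta_t^T+\theta_t\theta_s^T. \tag{A.8}$$
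The same formula holds for $M(\sigma X)$, with its own $\beta'$, $a'$ and $\Gamma'$, and with the index $\sigma(j)$ inside the square brackets.

Let $\bar a_i$ and $\bar a_i'$ be the values of $\sqrt n\,a$ and $\sqrt n\,a'$ on $G_i$. By (P1),
$$\sum_i(n_i/n)\bar a_i^2\ge c,\qquad\Big|\sum_i(n_i/n)\bar a_i\Big|\le C/n.$$
Hence two of the $\bar a_i$ differ by at least $c$. Since $\|\Gamma\|_{\rm op}=1+|\gamma(s,t)|$, there is a unit vector $\nu$ with $\|\Gamma\nu\|\ge1$. Define
$$\vartheta_i=\beta(u)\bar a_i\Gamma\nu-\beta'\bar a_1'\Gamma'\nu\in C\Theta.$$
On the event (A.7), two of these vectors are at distance at least $c$. So $\|\vartheta_i\|\ge c$ for some $i$.

For $j\in H_i$, the first terms in (A.8) contribute $n^{-1/2}\langle Z_j,\vartheta_i\rangle$ to $\nu^T\nabla_{Z_j}V$. By (A.2) and the Cauchy–Schwarz inequality, the second terms contribute at most $CL(K+K')$ in total absolute value, where $K'$ is $K$ computed from $\sigma X$. Apply Lemma 1(a) to $X$ and $\sigma X$, and Lemma 1(b) to $H_1,\dots,H_k$. On the event (A.7), and outside an event of probability $Ce^{-y^2}$, we get
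$$\sqrt n\,\|\nabla V\|\ge\sum_{j\in H_i}|\nu^T\nabla_{Z_j}V|\ge c\sqrt n-C(w+y).$$
These constants do not depend on $c_0$. Take $y$ to be a small multiple of $\sqrt n$, and take $c_0$ small. Then $\|\nabla V\|\ge c$ with probability at least $1-Cn^{-1/2}$. Together with (A.6), this proves the lemma. ∎

**Proof of Theorem 1.** Fix a regular $\sigma$. Put $U=M(R)-M(\sigma R)$ and $V=M(X)-M(\sigma X)$. For any real $x$, Lemma 3 gives
$$\mathrm E[(V-U)1\{V>x\}]\le Cn^{-1/2},\qquad\mathrm E[(U-V)1\{U>x\}]\le Cn^{-1/2}.$$
Here we condition on $\mathcal F^\circ$ in the first inequality and on $\mathcal F$ in the second. Adding them,
$$\mathrm E\big[(V-U)(1\{V>x\}-1\{U>x\})\big]\le Cn^{-1/2}.$$
The integrand is nonnegative. Taking $x=\eta$ and $x=-\eta$ shows that
$$\Pr(V\ge2\eta,\,U\le\eta)+\Pr(V\le-2\eta,\,U>-\eta)\le C/(\eta\sqrt n).$$
Choose $\eta=w^{-1/2}n^{-1/4}$ and use Lemma 4. With probability at least $1-C(w^2/n)^{1/4}$,
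$$\min(U,V)\ge\eta\qquad\text{or}\qquad\max(U,V)\le-\eta. \tag{A.9}$$
By Lemma 1(c), the same statement holds with $\Phi$ in place of $\Psi$ in all four maxima. Averaging over $\sigma$ proves the first claim for finite $\mathcal T$.

If $\mathcal T$ is an interval, take increasing finite grids with dense union. Their widths are at most $w$, so (A.9) holds on each grid with the same $\eta$ and the same probability bound. The map $B$ associated with (2.2) is invertible, so $\Phi$ is bounded and is continuous away from zero. The four grid maxima therefore converge to the four suprema. The condition (A.9) is closed, and so the bound passes to the limit.

The bound on $\mathrm E|p_N-p_N^\circ|$ follows by averaging over the permutations. ∎

**Proof of Theorem 2.** Let $N<\infty$. The variables $F^\circ_{\max},F^{\circ\sigma_1}_{\max},\dots,F^{\circ\sigma_N}_{\max}$ are exchangeable. Breaking their ties at random gives a $p$-value $\tilde p$ that is uniform on $\{1,\dots,N+1\}/(N+1)$. Theorem 1 also controls ties, so $\mathrm E|p_N-\tilde p|\le\Delta:=C(w^2/n)^{1/4}$. By Markov's inequality,
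$$|\Pr(p_N\le\alpha)-\alpha|\le\eta+\Delta/\eta+1/(N+1).$$
Take $\eta=\sqrt\Delta$. The case $N=\infty$ follows because $p_N\to p_\infty$ almost surely. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

Now $n_1=n_2=m$, $\mathcal T=\{1,\dots,J\}$, and the constants $c,C$ are absolute. Put
$$S=\sum_ju_j,\qquad D=\sum_{j\in G_1}u_j-\sum_{j\in G_2}u_j,\qquad Q=\|u\|^2-d_nS^2,\qquad\varrho(u)=\frac{|D|}{\sqrt{nQ}},$$
where $d_n=(m-2)/[2(m-1)^2]<1/n$. Direct calculation gives $F=D^2/(Q-d_nD^2)$. Thus $F$ is a strictly increasing function of $\varrho$. Note that $Q\ge\|u-\bar u\mathbf 1\|^2$, where $\bar u=S/n$.

Let $\mathcal U$ be the set of vectors $u$ with no zero coordinate, with $\|u\|_1<2n$, and with more than $3n/8$ coordinates in each of the intervals $(c_*,1/c_*)$ and $(-1/c_*,-c_*)$. This set is open and permutation invariant, and $Q\ge cn$ on it. For suitable absolute constants $c_*,c_3>0$,
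$$\Pr(R_1\circ R_2\notin\mathcal U)\le Ce^{-c_3n}. \tag{A.10}$$
To see this, choose $\varepsilon>0$ so small that a pair of independent standard normal variables has both moduli in $(2\varepsilon,1/\varepsilon)$ with probability above $0.8$. Outside an exponentially small event, the following statements hold:

- More than $3n/8$ rows of $(X_1,X_2)$ have this property with a positive product, and likewise with a negative product.
- All group means are at most $\varepsilon$ in modulus.
- Both $\|X_1\|^2$ and $\|X_2\|^2$ are below $2n$.

Then $R_1\circ R_2\in\mathcal U$ with $c_*=\varepsilon^2/4$.

Define $\mathcal U_r=\{u\in\mathcal U:\varrho(u)>r\}$ and
$$q_\sigma(r)=\Pr\{\sigma(R_1\circ R_2)\in\mathcal U_r\},\qquad q^\circ(r)=\Pr(X_1\circ X_2\in\mathcal U_r).$$
Let $q^*(r)$ be the average of $q_\sigma(r)$ over all permutations.

**Lemma 5.** *Fix $r_0>0$. For all large $n$, the function $q^*$ is continuous on $[r_0,1]$, and on this interval*
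$$q^*(r)\ge c\,q^\circ(r),\qquad q_{\rm id}(r)\ge(1+cr^2)\,q^*(r).$$
*The constant $c$ does not depend on $r_0$.*

*Proof.* Let $(x_j,y_j)$, $j=1,\dots,n$, be independent standard normal pairs, and put $u=x\circ y$. Given $u$, the pairs are independent and
$$(x_j,y_j)=\pm\sqrt{|u_j|}\,\big(e^z,\ \mathrm{sgn}(u_j)e^{-z}\big).$$
Here the sign is fair, and $z$ has density proportional to $\exp(-|u_j|\cosh2z)$.

The variable $|x_j|-|y_j|$ has conditional density proportional to $e^{-b^2/2}(b^2+4|u_j|)^{-1/2}$ at $b$. Its modulus is therefore stochastically smaller than that of a standard normal variable. It follows that the pair has conditional fourth moments at most $C(1+u_j^2)$. Its conditional covariance matrix has diagonal entries $g(u_j)$ and off-diagonal entries $u_j$, where $g$ is continuous off zero and $|u_j|<g(u_j)\le|u_j|+1/2$. The eigenvalues are $g(u_j)\pm u_j$, with eigenvectors $(1,\pm1)$.

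For $c_*\le|u_j|\le1/c_*$, the conditional characteristic function satisfies
$$|\varphi_j(\zeta)|\le(1+c\|\zeta\|^2)^{-1/4},\qquad\zeta\in\mathbb R^2. \tag{A.11}$$
Near zero, this follows from the moment bounds. On compact sets excluding zero, it follows because the phase $f(z)=a_1e^z+a_2e^{-z}$ is nonconstant, where $a_1^2+a_2^2=|u_j|\|\zeta\|^2$.

For large $\zeta$, consider an interval $[l,l+1]$. If $a_1a_2\ge0$, then $|f''|\ge c\|\zeta\|e^{-|l|}$ on it. Otherwise the same bound holds for $|f'|$, and $f'$ has at most two monotone pieces. Van der Corput's lemma (E. M. Stein 1993, Chapter VIII) bounds the integral of $e^{if}$ over any subinterval by $C(\|\zeta\|e^{-|l|})^{-1/2}$. The density of $z$ and its derivative decay doubly exponentially. Integrating by parts and summing over $l$ gives $|\varphi_j(\zeta)|\le C\|\zeta\|^{-1/2}$, which completes the proof of (A.11).

For a set $H$ of $m$ rows, put
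$$T_H=m^{-1/2}\sum_{j\in H}(x_j,y_j),\qquad\lambda_H^\pm=m^{-1}\sum_{j\in H}[g(u_j)\pm u_j].$$
If $u\in\mathcal U$, then more than $m/2$ rows of $H$ satisfy (A.11), and $c\le\lambda_H^\pm\le C$. The conditional characteristic function of $T_H$ is bounded by $(1+c\|\zeta\|^2/m)^{-m/8}$. For $m\ge16$, this is dominated by a fixed integrable function. Hence $T_H$ has a bounded continuous conditional density $f_H(\cdot|u)$.

If $u\in\mathcal U_{r_0}$, then $|D|,|S|<2n$, and so
$$\|u\|^2\le Q+S^2/n\le8n/r_0^2.$$
The conditional fourth moments therefore sum to $O(n)$, and Lyapunov's condition holds uniformly. Fourier inversion and dominated convergence give
$$2\pi f_H(0|u)=(\lambda_H^+\lambda_H^-)^{-1/2}+o(1), \tag{A.12}$$
uniformly in $H$ and $u\in\mathcal U_{r_0}$.

With $H=\sigma(G_1)$, the pair $(\sigma R_1,\sigma R_2)$ has the law of $(x,y)$ conditioned on $T_H=T_{H^c}=0$. Consequently,
$$q_\sigma(r)=\mathrm E[1\{u\in\mathcal U_r\}\,\omega_H(u)],\qquad\omega_H(u)=(2\pi)^2f_H(0|u)f_{H^c}(0|u). \tag{A.13}$$
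To justify this formula, shrink the four means of $x$ and $y$ over $H$ and $H^c$ by a factor $\varepsilon$. The resulting likelihood ratio is
$$\varepsilon^{-4}\exp\{-(\varepsilon^{-2}-1)(\|T_H\|^2+\|T_{H^c}\|^2)/2\}.$$
Integrate it against a bounded continuous function of $u$ supported in $\mathcal U$, and let $\varepsilon\to0$. This identifies the two measures on the open set $\mathcal U$. Since $\varrho(x\circ y)$ has no atoms, (A.13) also shows that $q^*$ is continuous.

Put $\bar\lambda^\pm=(\lambda_H^\pm+\lambda_{H^c}^\pm)/2$, which does not depend on $H$, and put $\Delta_H^\pm=(\lambda_H^\pm-\lambda_{H^c}^\pm)/2$. By (A.12),
$$\omega_H(u)=\prod_\pm\big[(\bar\lambda^\pm)^2-(\Delta_H^\pm)^2\big]^{-1/2}+o(1).$$
For a uniformly random $H$, the mean of $(\Delta_H^\pm)^2$ is at most $Cn^{-2}\sum_j(1+u_j^2)=O(1/n)$. Hence the average of $\omega_H(u)$ is $1/(\bar\lambda^+\bar\lambda^-)+o(1)$.

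For $H=G_1$ and $u\in\mathcal U_r$, on the other hand, $|\Delta_H^+-\Delta_H^-|=|D|/m\ge cr$. Hence
$$\omega_{G_1}(u)\ge\frac{1+cr^2}{\bar\lambda^+\bar\lambda^-}+o(1).$$
All the error terms are uniform on $\mathcal U_{r_0}$. Substitution in (A.13) proves the lemma. ∎

**Lemma 6.** *Fix $r_0>0$. Statements (a) and (b) hold uniformly for $r\in[r_0,1/2]$.*

*(a) For every $u\neq0$ and a uniform $\sigma$, we have $\Pr\{\varrho(\sigma u)>r\}\le2(n+1)e^{-nr^2/2}$.*

*(b) For every fixed $\sigma$, on the event $\|R_1\|\le n$,*
$$\Pr\{\sigma(R_1\circ R_2)\in\mathcal U_r\mid R_1\}\le\exp\Big\{-\frac{nr^2}{2(1+r^2)}+o(n)\Big\}.$$

*(c) For each sufficiently small fixed $r>0$, we have $q^\circ(r)\ge e^{-0.6nr^2}$ for all large $n$.*

*Proof.* (a) The variable $D(\sigma u)$ has the law of $\sum_j\epsilon_j(u_j-\bar u)$, where the $\epsilon_j$ are fair signs conditioned to sum to zero. The conditioning event has probability at least $1/(n+1)$. Apply Hoeffding's inequality.

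(b) The event $\|PX_2\|\le1/n$ is independent of $(R_1,R_2)$ and has probability at least $cn^{-2}$. On this event, $u=\sigma(R_1\circ X_2)$ is within distance 1 of $\sigma(R_1\circ R_2)$. Both $|D|/\sqrt n$ and $\sqrt Q$ are 1-Lipschitz, and $Q\ge cn$ on $\mathcal U$. Thus $\sigma(R_1\circ R_2)\in\mathcal U_r$ implies $\varrho(u)>r':=r-Cn^{-1/2}$. This in turn implies
$$\max(D^2,S^2)>n\|u\|^2r'^2/(1+r'^2).$$
Given $R_1$, the coordinates of $u$ are independent and symmetric. By Hoeffding's inequality, the last event has probability at most $4\exp\{-nr'^2/[2(1+r'^2)]\}$. Divide by $cn^{-2}$.

(c) Change the law so that the pairs $(x_j,y_j)$ have correlation $\rho=1.05r$ in $G_1$ and $-\rho$ in $G_2$. Under the new law, $\varrho(u)\to\rho/\sqrt{1+2\rho^2}$ in probability. For small $r$, this limit exceeds $r$, and $u\in\mathcal U$ with probability tending to one. The log likelihood ratio divided by $n$ converges in probability to $-\frac12\log(1-\rho^2)$. This is less than $0.6r^2$ for small $r$, which proves (c). ∎

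**Proof of Theorem 3.** Choose $\delta_0<\min(c_3/2,1/20)$ so small that Lemma 6(c) applies whenever $r^2\le3\delta_0$. Fix $\Lambda>0$ with $1-e^{-\Lambda}<\alpha$.

By Lemmas 5 and 6, the quantity $\binom J2q^*(r)$ tends to infinity at $r^2=3\delta$ and to zero at $r^2=5\delta$. By continuity, we can choose $r=r_n$ such that
$$3\delta\le r^2\le5\delta,\qquad\binom J2q^*(r)=\Lambda.$$
For this $r$, the bounds in Lemma 6(a) and 6(b) are both $o(1/J)$. For $s<t$, define
$$E_{st}^\sigma=\{\sigma(R_s\circ R_t)\in\mathcal U_r\},\qquad\Lambda_\sigma=\binom J2q_\sigma(r).$$

We use Theorem 1 of Arratia, Goldstein and Gordon (1989). Suppose that each of finitely many events is independent of the family of events outside its neighborhood, and that their probabilities sum to $\lambda$. Then
$$|\Pr(\text{none occurs})-e^{-\lambda}|\le\min(1,\lambda^{-1})(b_1+b_2).$$
Here $b_1$ is the sum of the products of the probabilities over ordered pairs of neighbors, including identical ones. The term $b_2$ is the sum of the joint probabilities over ordered pairs of distinct neighbors.

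For fixed $\sigma$ and $\sigma'$, apply this to the events $E^\sigma_{st}$, and also to the events $E^\sigma_{st}\cup E^{\sigma'}_{st}$. Two events are neighbors if they share an index. Each event has at most $2J$ neighbors, and two distinct neighbors are independent given their shared residual vector. By Lemma 6(b), the approximation error is at most
$$CJ\cdot o(1/J)+CJ^3\Pr(\|R_1\|>n)=o(1),$$
uniformly in $\sigma$ and $\sigma'$.

Let $\Pi$ be the proportion of permutations $\sigma$ for which no $E_{st}^\sigma$ occurs. For a uniform $\sigma$, we obtain
$$\mathrm E\Pi=\mathrm Ee^{-\Lambda_\sigma}+o(1)\ge e^{-\Lambda}+o(1)$$
by Jensen's inequality. For independent uniform $\sigma$ and $\sigma'$, Lemma 6(a) gives
$$\binom J2\Pr(E^\sigma_{12}\cap E^{\sigma'}_{12})\le\Lambda\cdot o(1/J)\to0.$$
Therefore $\mathrm E\Pi^2=(\mathrm Ee^{-\Lambda_\sigma})^2+o(1)$. Thus $\mathrm{Var}(\Pi)\to0$ and $\Pi\ge e^{-\Lambda}+o_P(1)$.

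By (A.10), all the products $R_s\circ R_t$ with $s<t$ lie in $\mathcal U$ with probability tending to one. By Lemma 6(a), the proportion of permutations for which some diagonal product $R_t\circ R_t$ gives $\varrho>r$ is $o(1)$. Hence the proportion of permutations with
$$\max_{s,t}\varrho\big(\sigma(R_s\circ R_t)\big)>r$$
is at most $1-e^{-\Lambda}+o_P(1)$.

If some $E^{\rm id}_{st}$ occurs, then the observed maximum exceeds $r$, and $p_\infty$ is at most this proportion. The probability that some $E^{\rm id}_{st}$ occurs is $1-e^{-\Lambda_{\rm id}}+o(1)$. By Lemma 5, $\Lambda_{\rm id}\ge(1+\kappa\delta)\Lambda$ for an absolute constant $\kappa>0$. Since $1-e^{-\Lambda}<\alpha$, we conclude that
$$\liminf\Pr(p_\infty\le\alpha)\ge1-e^{-(1+\kappa\delta)\Lambda}.$$
The same argument applies to $p_N$, because $p_N-p_\infty\to0$ in probability as $N\to\infty$. Finally, let $\Lambda\uparrow-\log(1-\alpha)$. ∎

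**Proof of Corollary 1.** Sufficiency follows from Theorem 2. If $b_n\ge cn$ along a subsequence, apply Theorem 3 along that subsequence with $\delta<\min(c/2,\delta_0)$. The resulting models satisfy $w^2\le2\log(2J)\le b_n$ for large $n$. ∎
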